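# Minimizing Law-Invariant Convex Risk Measures under Constraint on Expected Value: When Three Lines Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many values are taken by the solutions of

$$\inf_X \rho(X)\quad\text{subject to}\quad E[X]\ge z,\quad \tilde E[X]=x_r,\quad x_d\le X\le x_u\ \text{a.s.},$$

where $\rho$ is a law-invariant convex risk measure and the bounds are finite. Define the rank of $\rho$ as the least number of thresholds in a formula of Rockafellar–Uryasev type for $\rho$. Over all data and all complete markets whose pricing density has a continuous distribution, the supremum of the number of values that an optimal $X$ takes in $(x_d,x_u)$ equals the rank.

The three-line solution found by Li and Xu for Conditional Value-at-Risk is optimal in all these markets if and only if the minimal penalty function of $\rho$ depends only on the essential infimum and supremum of the density. For this class we reduce the problem to a convex program in three real variables, also when the pricing density has atoms.

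**Key Words:** law-invariant convex risk measure, Conditional Value-at-Risk, expectile, portfolio selection, convex order, Neyman–Pearson problem

**JEL Classification:** G11, G32, C61

**Mathematics Subject Classification (2020):** 91G10, 91G70, 90C25

## 1 Introduction to the Main Problem

Li and Xu [12], [13] minimized the Conditional Value-at-Risk (CVaR) of terminal wealth in a complete market, under a lower bound on its mean. When wealth is bounded on both sides, their optimal payoff takes at most three values. They proposed two extensions: to law-invariant risk measures in general, and to pricing densities with atoms. We find the exact class of law-invariant convex risk measures for which their conclusion holds, and count the values of the optimal payoff outside that class.

An investor with capital $x_0$ trades until time $T$, and the interest rate $r$ is constant. Put $x_r=x_0e^{rT}$. The forward value $e^{r(T-t)}X_t$ of the portfolio must stay in $[x_d,x_u]$.

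**Assumption 1.1** *The space $(\Omega,\mathcal F_T,P)$ is atomless. The market is complete, with a unique equivalent local martingale measure $\tilde P$.*

Write $\varphi=d\tilde P/dP$. We call the market **regular** if $\varphi$ has a continuous distribution, as in [12]. Every law on $(0,\infty)$ with mean one is the law of some $\varphi$. Indeed, take $\varphi$ to be a function of a Brownian motion at time $T$, write $E[\varphi\mid\mathcal F_t]=\mathcal E(-\int\theta\,dW)_t$, and let $dS_t/S_t=(r+\theta_t)dt+dW_t$.

**Assumption 1.2** *The risk measure $\rho:L^\infty\to\mathbb R$ is convex, nonincreasing and law-invariant, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)-c$ for $c\in\mathbb R$.*

Being a function of laws, $\rho$ is defined in all markets at once. By replication, the investor's problem is the static **Main Problem**

$$\inf_{X\in L^\infty}\rho(X)\quad\text{subject to}\quad E[X]\ge z,\quad \tilde E[X]=x_r,\quad x_d\le X\le x_u\ \text{a.s.}\tag{1}$$

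Set $p_X(x)=E[(x-X)^+]$ and $q_X(x)=E[(X-x)^+]$. The analysis in [12] starts from the formula of Rockafellar and Uryasev [17],

$$CVaR_\lambda(X)=\min_{x\in\mathbb R}\{p_X(x)/\lambda-x\},\tag{2}$$

and arrives at

$$X=x_d\mathbb I_A+x\mathbb I_B+x_u\mathbb I_D,\qquad A=\{\varphi>a\},\quad B=\{b\le\varphi\le a\},\quad D=\{\varphi<b\}.\tag{3}$$

Without the return constraint, shortfall minimization was solved by Föllmer and Leukert [5]. Schied [18] proved the existence of solutions monotone in $\varphi$ for law-invariant risk measures, and computed them for quantile-based ones. With the return constraint, Cherny [3] studied weighted Value-at-Risk. He, Jin and Zhou [8] studied weighted Value-at-Risk and law-invariant coherent risk measures without an upper bound on wealth.

Under an upper bound, Gao, Zhou, Li and Cao [7] solved the problem for CVaR and lower partial moments, and Lin, Saunders and Weng [14] solved it for expectiles. Hu, Pesenti and Shi [10] use (2) to obtain existence and duality under a CVaR constraint without completeness. These works start from a risk measure and derive a solution. We know of no earlier result that identifies all risk measures leading to (3).

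Our results for finite bounds are as follows.

- Every optimal payoff in every regular market has at most $j$ values in $(x_d,x_u)$ if and only if $\rho$ has a formula like (2) with $j$ thresholds (Theorem 2.4).
- For $j=1$ more is true. If every regular market has, for all data, even one optimal payoff with at most one such value, then
$$\rho(X)=-E[X]+\min_{x\in\mathbb R}H\big(p_X(x),q_X(x)\big)\tag{4}$$
for a convex function $H$. Conversely, for these risk measures the solution in a regular market is unique and has at most one value in $(x_d,x_u)$ (Theorem 2.5).
- For the class (4), a three-variable convex program solves (1) in every market (Theorem 2.6).

Section 2 states the results, including consequences for bounded payoffs when $x_u=\infty$. Section 3 proves them, and Section 4 describes what remains open.

## 2 Solution to the Main Problem

### 2.1 Case: $x_u<\infty$

Assumptions 1.1 and 1.2 are in force throughout. Choose a uniform random variable $U$ and a nonincreasing function $k$ with $\varphi=k(U)$. Let $\nu=-dk$, a nonnegative measure on $(0,1)$. In a regular market $k$ is strictly decreasing, so $\nu$ charges every open interval.

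Let $\bar z$ be the largest mean of a payoff in $[x_d,x_u]$ with cost $\tilde E[X]=x_r$. By the Neyman–Pearson lemma it is attained by a payoff $\bar X$ with values in $\{x_d,x_u\}$, and in a regular market by no other payoff. The data are **admissible** if $-\infty<x_d<x_r<x_u<\infty$ and $z\in[x_r,\bar z]$.

**Definition 2.1** *A payoff with values in $[x_d,x_u]$ is a **$(j+2)$-Line Configuration** if, outside a null set, it takes at most $j$ values in $(x_d,x_u)$.*

**Definition 2.2** *The **rank** of $\rho$ is the least integer $j\ge0$ for which some function $F:\mathbb R^{2j+1}\to[-\infty,\infty]$ satisfies*

$$\rho(X)=\inf_{x_1,\dots,x_j\in\mathbb R}F\big(x_1,\dots,x_j,\ p_X(x_1),\dots,p_X(x_j),\ E[X]\big),\qquad X\in L^\infty.\tag{5}$$

*If there is no such integer, the rank is infinite.*

No convexity or continuity is required of $F$. Only $-E[X]$ has rank zero, and CVaR has rank one.

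**Lemma 2.3** *In every market and for all admissible data, (1) has a solution. The set of solutions is unchanged if the capital constraint is relaxed to $\tilde E[X]\le x_r$. In a regular market, every solution is a nonincreasing function of $\varphi$.*

In particular, the nonexistence asserted in part 2 of [12, Theorem 2.15] does not occur. The approximating payoffs used there need not respect the bound $x_u$.

Write $X\preceq Y$ for the convex order: $E[g(X)]\le E[g(Y)]$ for all convex $g$.

**Theorem 2.4 (Number of Lines)** *For each integer $j\ge0$, the following are equivalent.*

1. *The rank of $\rho$ is at most $j$.*
2. *For all finite $x_d<x_u$ and every $X$ with values in $[x_d,x_u]$, there is a $(j+2)$-Line Configuration $Y$ with $X\preceq Y$ and $\rho(Y)=\rho(X)$.*
3. *In every regular market and for all admissible data, every solution of (1) is a $(j+2)$-Line Configuration.*

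*Under these conditions, some solution is a $(j+2)$-Line Configuration for all admissible data in every market, regular or not.*

For a probability density $Z$, the minimal penalty is

$$\gamma(Z)=\sup_{X\in L^\infty}\{E[-ZX]-\rho(X)\}.$$

**Theorem 2.5 (Characterization of the Three-Line Solution)** *The following are equivalent.*

1. *The rank of $\rho$ is at most one.*
2. *In every regular market and for all admissible data, the solution of (1) is unique and is a Three-Line Configuration.*
3. *In every regular market and for all admissible data, at least one solution of (1) is a Three-Line Configuration.*
4. *The penalty $\gamma(Z)$ depends only on $(\operatorname{ess\,inf}Z,\operatorname{ess\,sup}Z)$.*
5. *Formula (4) holds with a convex, lower semicontinuous $H:[0,\infty)^2\to[0,\infty]$ that is nondecreasing in each variable and satisfies $H(0,0)=0$ and $H(p,q+c)\le H(p,q)+c$ for $c\ge0$.*

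*Moreover, every $H$ as in 5 defines through (4) a risk measure satisfying Assumption 1.2.*

The proofs of necessity in both theorems use only densities $\varphi$ that are uniformly as close to $1$ as we please. Some familiar members of the class are listed below.

| $\rho(X)$ | $H(p,q)$ |
|---|---|
| $CVaR_\lambda(X)$ | $(1/\lambda-1)p+q$ |
| $-\operatorname{ess\,inf}X$ | $q$ if $p=0$, and $\infty$ otherwise |
| $-e$, where the expectile $e$ solves $q_X(e)=\kappa p_X(e)$, $\kappa\ge1$ | $\max\{(\kappa-1)p,\ (1-1/\kappa)q\}$ |
| $-E[X]+\kappa E[(E[X]-X)^+]$, $0\le\kappa\le1$ | $\kappa\max\{p,q\}$ |

In the last two rows the minimum in (4) is attained where the two terms agree, because $p_X$ is nondecreasing and $q_X$ is nonincreasing. For expectiles, condition 4 is also visible in their known dual representation [2].

The entropic risk measure $\log E[e^{-X}]$ has infinite rank. By strict convexity, condition 2 of Theorem 2.4 would force $Y$ to have the law of $X$.

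We next compute the solution for the class (4). For $t\in[0,1]$, $m\in[x_d,x_u]$ and $p,q\ge0$, define

$$\ell_{p,q}(t)=(1-t)p+tq,\qquad \Lambda_m(t)=\min\{(m-x_d)t,\ (x_u-m)(1-t)\},$$

$$X(m,p,q)=m-(\Lambda_m\wedge\ell_{p,q})'(U),\qquad C(m,p,q)=m-\int(\Lambda_m\wedge\ell_{p,q})\,d\nu.$$

The payoff $X(m,p,q)$ has mean $m$, cost $C(m,p,q)$, and values among $x_d$, $m+p-q$ and $x_u$.

**Theorem 2.6 (Computation of the Three-Line Solution)** *Let $\rho$ and $H$ be as in condition 5 of Theorem 2.5, and let the data be admissible.*

1. *In every market, the minimal risk is the value of the convex program*
$$\min\{H(p,q)-m:\ z\le m\le x_u,\ \ p,q\ge0,\ \ C(m,p,q)\le x_r\}.\tag{6}$$
*The program has a solution, and for each solution $X(m,p,q)$ solves (1).*

2. *Let the market be regular. Let $X=x_d\mathbb I_A+x\mathbb I_B+x_u\mathbb I_D$ be feasible, where $x_d<x<x_u$ and $A,B,D$ partition $\Omega$ into sets of positive probability. Put $p=(x-x_d)P(A)$ and $q=(x_u-x)P(D)$. Then $X$ is optimal if and only if there are $a>b$ and $\beta>0$ such that the sets are a.s. those in (3) and, with $c=aP(A)+\tilde P(B)+bP(D)$,*
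$$\beta(a-c,\ c-b)\in\partial H(p,q),\qquad \beta c\ge1,\qquad(\beta c-1)(E[X]-z)=0.\tag{7}$$

If $(h_1,h_2)$ is the subgradient in (7), then

$$P(A)+\frac{\tilde P(B)-bP(B)}{a-b}=\frac{c-b}{a-b}=\frac{h_2}{h_1+h_2}.$$

For CVaR the right side is $\lambda$, and this is the Euler condition of [12]. For other members of the class, the level is determined together with the payoff.

From four lines on, "some solution" and "every solution" lead to different classes. Consider the spectral risk measures $\rho_\mu=\int CVaR_\lambda\,\mu(d\lambda)$, where $\mu$ is a probability on $[0,1]$, $CVaR_0(X)=-\operatorname{ess\,inf}X$ and $CVaR_1(X)=-E[X]$.

**Proposition 2.7** *For $\rho_\mu$, in every market and for all admissible data, some solution of (1) is a Four-Line Configuration. Condition 3 of Theorem 2.4 holds if and only if $\operatorname{supp}\mu\cap[0,1)$ has at most $j$ points. If this set has two or more points, there are a regular market and admissible data for which no Three-Line Configuration is optimal.*

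### 2.2 Case: $x_u=\infty$

We continue to minimize over bounded payoffs, since these form the domain of $\rho$. Now $\bar z\le\infty$ denotes the supremum of the attainable means. In (6) we read $\Lambda_m(t)=(m-x_d)t$.

**Theorem 2.8** *Let the market be regular, $-\infty<x_d<x_r<x_u=\infty$ and $z\in[x_r,\bar z)$.*

1. *If $\rho$ has rank at most $j$, every solution of (1) takes at most $j$ values above $x_d$.*
2. *Let $\rho$ and $H$ be as in condition 5 of Theorem 2.5. The infimum in (1), possibly $-\infty$, equals the infimum in (6). It is attained if and only if (6) has a solution with $q=0$.*

We close the section by returning to finite bounds in the standard model.

**Example 2.9 (Black–Scholes Model)** *Let $x_u<\infty$. Here $k=k_\vartheta$, where $k_\vartheta(t)=\exp\{-\vartheta N^{-1}(t)-\vartheta^2/2\}$, $N$ is the standard normal distribution function, and $\vartheta=|\theta|\sqrt T>0$.*

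1. *Four lines can be necessary. Choose $a_1>a_2>a_3>0$ and $x_d<y_1<y_2<x_u$, and let*
$$X=x_d\mathbb I_{\{\varphi>a_1\}}+y_1\mathbb I_{\{a_2<\varphi\le a_1\}}+y_2\mathbb I_{\{a_3<\varphi\le a_2\}}+x_u\mathbb I_{\{\varphi\le a_3\}}.$$
*Put $e_i=E[(\varphi-a_i)^+]$ and $\lambda_i=(e_{i+1}-e_i)/(a_i-a_{i+1})$. For $z=E[X]$ and $x_r=\tilde E[X]$, the payoff $X$ is the only solution for*
$$\rho=\frac{e_2-e_1}{e_3-e_1}\,CVaR_{\lambda_1}+\frac{e_3-e_2}{e_3-e_1}\,CVaR_{\lambda_2}.$$

2. *Black–Scholes markets alone do not suffice in condition 3 of Theorem 2.5. Fix $\vartheta'>0$, and let $G_X$ be the quantile function of $X$. Wang's risk measure [20], $\rho(X)=-\int_0^1k_{\vartheta'}G_X\,dt$, has infinite rank. Yet it has a Three-Line solution for every $\vartheta>0$ and all admissible data.*

## 3 Proofs

We use four known facts. The first is from [11] and [19]. The others can be found in [6].

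- **(R1)** If a uniformly bounded sequence $X_n$ converges a.s. to $X$, then $\rho(X)\le\liminf\rho(X_n)$.
- **(R2)** $X\preceq Y$ if and only if $E[X]=E[Y]$ and $\int_0^tG_X\ge\int_0^tG_Y$ for all $t$. In that case $\rho(X)\le\rho(Y)$. In particular, $\rho(X)\ge-E[X]$.
- **(R3)** $\rho(X)=\sup_Z\{E[-ZX]-\gamma(Z)\}$, where $Z$ ranges over probability densities.
- **(R4)** If $k\ge0$ is nonincreasing and integrable, then $E[k(U)X]\ge\int_0^1kG_X$. If $k$ is strictly decreasing, equality forces $X=G_X(U)$ a.s.

We work with quantile functions, as in [18] and [9], and use the conjugacy between shortfall and integrated quantiles from [15].

The **profile** of a bounded $X$ with mean $m$ is

$$f_X(t)=mt-\int_0^tG_X(s)\,ds.$$

Profiles form the cone $\mathcal C$ of concave Lipschitz functions on $[0,1]$ that vanish at both ends. The payoff $m-f'(U)$ has mean $m$ and profile $f$. For payoffs with equal means, $X\preceq Y$ means $f_X\le f_Y$. By cash invariance, $\Delta(f_X)=\rho(X)+E[X]$ is a well-defined function on $\mathcal C$.

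We have $p_X(x)=\max_t\{f_X(t)-(m-x)t\}$. Therefore

$$\ell^X_x(t):=p_X(x)+(m-x)t=\ell_{p_X(x),q_X(x)}(t)\tag{8}$$

is the lowest line of slope $m-x$ above $f_X$. If $X$ takes values in a finite set $S$, then $f_X=\min_{x\in S}\ell^X_x$. If $X$ takes values in $[x_d,x_u]$, then $\ell^X_{x_d}\wedge\ell^X_{x_u}=\Lambda_m$.

Let $Z=k(U)$ be any density, with $k$ nonincreasing and $\nu=-dk$. Since $k(t)=k(1-)+\nu((t,1))$ a.e., Fubini's theorem gives

$$\int_0^1kG_X=m-\int f_X\,d\nu,\qquad \int(1-t)\,d\nu=\operatorname{ess\,sup}Z-1,\qquad\int t\,d\nu=1-\operatorname{ess\,inf}Z.\tag{9}$$

To build test markets, take a continuous $w>0$ on $[0,1]$ and set $\eta_w(t)=\int_t^1w(s)\,ds-\int_0^1s\,w(s)\,ds$. This function is bounded and strictly decreasing, and

$$\int_0^1\eta_w=0,\qquad\int_0^1\eta_wG_X=-\int_0^1wf_X.\tag{10}$$

Thus $k=1+\epsilon\eta_w$ defines a regular market for all small $\epsilon>0$.

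Let $\mathcal G$ be the set of quantile functions with values in $[x_d,x_u]$. Let $\mathcal G_j$ be the subset belonging to $(j+2)$-Line Configurations. Write $\rho(G)$ and $f_G$ for the risk and profile of $G(U)$. The formula

$$G(t)=x_d+(x_u-x_d)\,\sigma([0,t])\tag{11}$$

is an affine bijection between $\mathcal G$ and the probabilities $\sigma$ on $[0,1]$. Here $G\in\mathcal G_j$ if and only if $\sigma$ is carried by at most $j+1$ points. With $\Phi(t)=\int_0^tk$,

$$\int_0^1G=x_u-(x_u-x_d)\int t\,d\sigma,\qquad\int_0^1kG=x_u-(x_u-x_d)\int\Phi\,d\sigma.\tag{12}$$

**Lemma 3.1**

1. *The sets $\mathcal G$ and $\mathcal G_j$ are compact in $L^1$. On $\mathcal G$, the risk is convex and lower semicontinuous. The mean, the cost and the profile, in the uniform norm, are continuous.*
2. *The function $\Delta$ is convex and nondecreasing, and $\Delta(0)=0$.*
3. *If $f,f_n\in\mathcal C$ and $\liminf f_n\ge f$ on $(0,1)$, then $\Delta(f)\le\liminf\Delta(f_n)$.*

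PROOF. Part 1 follows from Helly's selection theorem, (R1) and dominated convergence. To see that $\mathcal G_j$ is closed, pass to a subsequence along which the $j$ levels converge. Part 2 follows from (R2) and $\Delta(f)=\rho(-f'(U))$.

For part 3, the functions $f\wedge f_n$ are concave and lie between $0$ and $f$. Their Lipschitz constants are therefore at most that of $f$. They converge pointwise to $f$, so by concavity their derivatives converge a.e. By (R1) and part 2,

$$\Delta(f)\le\liminf\Delta(f\wedge f_n)\le\liminf\Delta(f_n).\qquad\diamond$$

PROOF OF LEMMA 2.3. By (R4), replacing $X$ by $G_X(U)$ preserves its mean and risk and does not increase its cost. So the relaxed problem has a solution, by Lemma 3.1.

Suppose a solution $X$ of the relaxed problem costs less than $x_r$. Then $X'=(1-s)X+sx_u$ is feasible for that problem when $s>0$ is small. Since $\rho(X)\ge-E[X]>-x_u$,

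$$\rho(X')\le(1-s)\rho(X)-sx_u<\rho(X),$$

a contradiction. Hence every relaxed solution costs $x_r$, and the two problems have the same solutions.

If $X$ is a solution, so is $G_X(U)$, and both cost $x_r$. In a regular market (R4) gives $X=G_X(U)$, which is a nonincreasing function of $\varphi$. ⋄

PROOF OF THEOREM 2.4.

*1 implies 2.* Let $X$ have mean $m$ and values in $[x_d,x_u]$. Choose $x_1,\dots,x_j$ for which the expression in (5) is at most $\rho(X)+1/n$. Let $S$ consist of $x_d$, $x_u$ and those $x_i$ that lie between them. Put

$$g=\min_{x\in S}\ell^X_x\in\mathcal C,\qquad Y_n=m-g'(U).$$

Then $Y_n$ takes values in $S$, and $X\preceq Y_n$.

For $x\in S$, the inequalities $f_X\le g\le\ell^X_x$ give $p_{Y_n}(x)=p_X(x)$. For $x\notin[x_d,x_u]$, both sides equal $(x-m)^+$. So (5) gives $\rho(Y_n)\le\rho(X)+1/n$. A limit point of the $G_{Y_n}$ in $\mathcal G_j$ yields $Y$ with $X\preceq Y$ and $\rho(Y)\le\rho(X)$. Equality follows from (R2).

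*2 implies 1.* Define

$$F(x_1,\dots,x_j,p_1,\dots,p_j,m)=\sup\{\rho(Y):\ Y\in L^\infty,\ E[Y]=m,\ p_Y(x_i)=p_i\text{ for all }i\}.$$

The right side of (5) is then at least $\rho(X)$.

For the reverse inequality, fix $X$ with mean $m$. For large $n$, condition 2 on $[-n,n]$ gives $Y_n\succeq X$ with $\rho(Y_n)=\rho(X)$ and values in $S_n=\{-n,n,x^n_1,\dots,x^n_j\}$. Along a subsequence, each $x^n_i$ converges in $[-\infty,\infty]$. Let $x_i$ be the limit if it is finite, and $0$ otherwise.

Take any bounded $Y$ with mean $m$ and $p_Y(x_i)=p_X(x_i)$ for all $i$. The continuous function $p_X-p_Y$ vanishes at each $x_i$ and outside a bounded interval. Hence $\epsilon_n=\max_{S_n}|p_X-p_Y|\to0$. By (8),

$$f_{Y_n}=\min_{x\in S_n}\ell^{Y_n}_x\ge\min_{x\in S_n}\ell^X_x\ge\min_{x\in S_n}\ell^Y_x-\epsilon_n\ge f_Y-\epsilon_n.$$

Lemma 3.1(3) gives $\rho(Y)\le\rho(X)$. Thus the expression in (5) equals $\rho(X)$ at $(x_1,\dots,x_j)$.

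*2 implies 3 and the last assertion.* Let $X$ solve (1) in any market. Take $Y$ from condition 2, arranged so that $Y=G_Y(U)$. By (9) and (R4),

$$\tilde E[Y]=E[X]-\int f_Y\,d\nu\le E[X]-\int f_X\,d\nu\le x_r.$$

By Lemma 2.3, $Y$ solves (1), and both inequalities are equalities. In a regular market $\nu$ charges every open interval, so $f_Y=f_X$. Then $X$ has the law of $Y$.

*3 implies 2.* We approximate a payoff that dominates $X$ by solutions of (1) in suitable markets. This is in the spirit of the density theorem of Arrow, Barankin and Blackwell [1].

Let $X$ have mean $m$, profile $f$ and values in $[x_d,x_u]$. By Lemma 3.1, the functional

$$J_n(G)=\rho(G)+n\Big(\int_0^1G-m\Big)^2+\frac1n\int_0^1e^{n^2(f-f_G)}\,dt$$

has a minimizer $G_n$ on $\mathcal G$, and $J_n(G_n)\le J_n(G_X)=\rho(X)+1/n$. Since $\rho\ge-x_u$ on $\mathcal G$, both penalty terms at $G_n$ are bounded in $n$.

Let $G_\infty$ be a limit point of the $G_n$. It has mean $m$, and $\rho(G_\infty)\le\rho(X)$. Also $f_{G_\infty}\ge f$. Otherwise, along the subsequence, $f-f_{G_n}$ would exceed a fixed positive number on a fixed interval, and the last penalty term would be unbounded. Thus $X\preceq G_\infty(U)$, and the two risks are equal by (R2). As $\mathcal G_j$ is closed, it remains to show that $G_n\in\mathcal G_j$.

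Fix $n$ and put

$$c=2n\Big(\int_0^1G_n-m\Big),\qquad w=n\,e^{n^2(f-f_{G_n})}.$$

For $G\in\mathcal G$, compare $G_n$ with $G_n+s(G-G_n)$, use the convexity of $\rho$, and let $s\downarrow0$. With (10), this gives

$$\rho(G)-\rho(G_n)+\int_0^1(c+\eta_w)(G-G_n)\ge0.\tag{13}$$

Choose $\epsilon>0$ so small that $k=1+\epsilon\eta_w>0$ and $1/\epsilon\ge c$. In this regular market, set $x_r=\int kG_n$ and $z=\int G_n$. If $x_r\in\{x_d,x_u\}$, then $G_n$ is identically that endpoint, and so lies in $\mathcal G_j$. Otherwise the data are admissible, by (9).

The quantile function $G$ of a feasible payoff satisfies $\int kG\le x_r$ and $\int G\ge z$. Since

$$c+\eta_w=\frac k\epsilon-\Big(\frac1\epsilon-c\Big),$$

the integral in (13) is nonpositive for such $G$. Therefore $G_n(U)$ solves (1), and $G_n\in\mathcal G_j$ by condition 3. ⋄

PROOF OF THEOREM 2.5.

*1 implies 2.* By Lemma 2.3 and Theorem 2.4, solutions exist and have the form $G(U)$ with $G\in\mathcal G_1$. The average of two solutions is a solution. Hence their measures in (11) are carried by a common set of two points. Since $\Phi$ is strictly increasing, the capital constraint and (12) determine the weights. So the two solutions coincide.

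*2 implies 3.* This is immediate.

*3 implies 4.* Let $\tau(t)=\min\{t,1-t\}$. Every element of $\mathcal C$ lies below a multiple of $\tau$. Define

$$H_0(p,q)=\sup\{\Delta(g):g\in\mathcal C,\ g\le\ell_{p,q}\}=\sup_{M>0}\Delta(\ell_{p,q}\wedge M\tau).$$

By Lemma 3.1(3), $H_0$ is lower semicontinuous. It is convex because $\Delta$ is convex and nondecreasing and, for nonnegative lines $\ell_1,\ell_2$ and $0<s<1$,

$$(s\ell_1+(1-s)\ell_2)\wedge M\tau\le s(\ell_1\wedge M'\tau)+(1-s)(\ell_2\wedge M'\tau),\qquad M'=\frac M{\min\{s,1-s\}}.$$

We claim that

$$\Delta(f)=\min\{H_0(p,q):\ell_{p,q}\ge f\},\qquad f\in\mathcal C.\tag{14}$$

Every term on the right is at least $\Delta(f)$. The claim is trivial if $\Delta\equiv0$, so suppose otherwise. Fix $f$, and put $\delta=\Delta(f)$ and $K=\{H_0\le\delta\}$. We must find $(p,q)\in K$ with $\ell_{p,q}\ge f$.

**Step 1: compactness.** The convex function $M\mapsto\Delta(M\tau)$ is nonnegative, vanishes at zero and is not identically zero. So it tends to infinity. Each $g\in\mathcal C$ satisfies $g\ge2g(1/2)\tau$. Hence there is $L<\infty$ such that $\Delta(g)\le\delta$ implies $g(1/2)\le L$. It follows that $p+q\le2L$ on $K$. Thus $K$ is compact and convex, and it contains $(0,0)$.

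**Step 2: test markets.** We show that, for each continuous $w>0$,

$$\max_{(p,q)\in K}\int_0^1w\,\ell_{p,q}\ge\int_0^1wf.\tag{15}$$

Let $X=-f'(U)$ and $n>\|X\|_\infty$. Use the market $k=1+\epsilon\eta_w$ with bounds $\pm n$, with $z=0$, and with $x_r=\tilde E[X]=-\epsilon\int wf$. These data are admissible, and $X$ is feasible.

By condition 3 there is a Three-Line solution, and its risk is at most $\rho(X)=\delta$. By Lemma 2.3 and (10), its mean $m_\epsilon$ and profile $g_\epsilon$ satisfy

$$0\le m_\epsilon=\epsilon\int_0^1w(g_\epsilon-f).$$

Let $\epsilon\downarrow0$ with $n$ fixed, and take a limit point in $\mathcal G_1$. It has mean zero, and its profile $f_n$ satisfies

$$\Delta(f_n)\le\delta,\qquad\int_0^1wf_n\ge\int_0^1wf,\qquad f_n=n\tau\wedge\ell_{p_n,q_n}$$

for some $p_n,q_n\ge0$.

By Step 1, $p_n+q_n\le2L$ once $n>2L$. Along a subsequence $(p_n,q_n)\to(p,q)$, and then $f_n\to\ell_{p,q}$ boundedly on $(0,1)$. Apply Lemma 3.1(3) to each $g\in\mathcal C$ below $\ell_{p,q}$. This gives $(p,q)\in K$, and dominated convergence gives (15).

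**Step 3: separation.** The set

$$\{\ell_{p,q}-u:\ (p,q)\in K,\ u\in C[0,1],\ u\ge0\}$$

is closed and convex in $C[0,1]$. Suppose it does not contain $f$. The Hahn–Banach theorem then gives a finite measure $\pi$, necessarily nonnegative, with

$$\int f\,d\pi>\max_{(p,q)\in K}\int\ell_{p,q}\,d\pi.$$

Both sides are continuous under weak convergence of $\pi$. Approximating $\pi$ by measures with positive continuous densities contradicts (15). This proves (14).

Now write any density as $Z=k(U)$, with $k$ nonincreasing and a suitable uniform $U$. By (R4) and (9), $\gamma(Z)=\sup_{f\in\mathcal C}\{\int f\,d\nu-\Delta(f)\}$. Insert (14), and use $\ell_{p,q}\wedge M\tau\uparrow\ell_{p,q}$ on $(0,1)$. With the convention $0\cdot\infty=0$, we obtain

$$\gamma(Z)=\sup_{H_0(p,q)<\infty}\big\{(\operatorname{ess\,sup}Z-1)p+(1-\operatorname{ess\,inf}Z)q-H_0(p,q)\big\}.$$

This is condition 4.

*4 implies 5.* Bounded densities suffice in (R3). Indeed, for a finite $\sigma$-field $\mathcal H$, (R2) gives $\gamma(E[Z\mid\mathcal H])\le\gamma(Z)$, and $\mathcal H$ can be chosen to make $\|X-E[X\mid\mathcal H]\|_\infty$ arbitrarily small.

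Let $\mathcal N$ be the set of pairs $h=(\operatorname{ess\,sup}Z-1,\ 1-\operatorname{ess\,inf}Z)$ arising from bounded densities with $\gamma(Z)<\infty$. By condition 4 we may put $\Gamma(h)=\gamma(Z)$. The pair $h$ is an affine function of $Z$ on the densities that are nonincreasing functions of one fixed $U$. Hence $\mathcal N$ and $\Gamma$ are convex. Also $\Gamma\ge0$, $\Gamma(0)=0$, $h_1\ge0$ and $0\le h_2\le1$. Therefore

$$H(p,q)=\sup_{h\in\mathcal N}\{h_1p+h_2q-\Gamma(h)\}$$

has all the properties listed in condition 5.

Fix $X$, with profile $f$ of Lipschitz constant $M$. The set $Q=\{(p,q)\in[0,M]^2:\ell_{p,q}\ge f\}$ is compact and convex. It contains the coefficients of every supporting line of $f$ at a point of $(0,1)$.

If $h\in\mathcal N$ is nonzero, both its coordinates are positive. By (9), the laws of densities with this pair correspond to the measures $\nu$ on $(0,1)$ of mass $h_1+h_2$ and barycenter $\lambda=h_2/(h_1+h_2)$. By Jensen's inequality, the largest value of $\int f\,d\nu$ among these measures is

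$$(h_1+h_2)f(\lambda)=\min_{(p,q)\in Q}(h_1p+h_2q)=\min_{\ell_{p,q}\ge f}(h_1p+h_2q).\tag{16}$$

For $h=0$, the integral and both minima are zero. So (R3), (R4) and (9) give

$$\Delta(f)=\sup_{h\in\mathcal N}\ \min_{(p,q)\in Q}\{h_1p+h_2q-\Gamma(h)\}=\min_QH.$$

The last equality is the minimax theorem [4]. It applies because the expression is concave in $h$, and is affine and continuous on the compact convex set $Q$.

By (16), $H(p,q)\ge\Delta(f)$ for every line $\ell_{p,q}\ge f$. Each such line can be lowered to one of the lines $\ell^X_x$ without increasing $H$. This proves (4).

*5 implies 1.* Substitute $q_X(x)=p_X(x)+E[X]-x$ in (4).

Finally, let $H$ be any function as in condition 5, and define $\rho$ by (4). By monotonicity and lower semicontinuity of $H$, the minimum is attained in $[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]$. It is finite because $H(0,q)\le q$. Law invariance, cash invariance and $\rho(0)=0$ are clear.

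The map $(X,x)\mapsto H(p_X(x),q_X(x))$ is jointly convex, so $\rho$ is convex. With $p=p_X(x)$ and $q=q_X(x)$,

$$-E[X]+H(p,q)=-x+p+\big(H(p,q)-q\big).$$

The right side is nondecreasing in $p$ and nonincreasing in $q$. Hence $\rho$ is nonincreasing. ⋄

PROOF OF THEOREM 2.6.

*Part 1.* For each $t$, $(\Lambda_m\wedge\ell_{p,q})(t)$ is a minimum of affine functions of $(m,p,q)$. So $C$ is convex.

If $(m,p,q)$ is feasible for (6), then $X(m,p,q)$ is feasible for the relaxed problem. By (4) and (8), its risk is at most $H(p,q)-m$.

Conversely, let $X$ take values in $[x_d,x_u]$, and let $x$ attain the minimum in (4). Associate to $X$ the triple $(m,p,q)=(E[X],p_X(x),q_X(x))$. Since $f_X\le\Lambda_m\wedge\ell_{p,q}$,

$$C(m,p,q)\le\tilde E[X],\qquad H(p,q)-m=\rho(X).\tag{17}$$

Applying this to a solution of (1), and using Lemma 2.3, proves part 1.

*Part 2, sufficiency.* Let $\hat\varphi=(\varphi\vee b)\wedge a$, so that $E[\hat\varphi]=c$. Put $V=\beta(\hat\varphi-c)$ and $(h_1,h_2)=\beta(a-c,c-b)$. Then $E[V]=0$ and $-h_2\le V\le h_1$. For every feasible $Y$ and real $y$,

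$$h_1p_Y(y)+h_2q_Y(y)\ge E[V(y-Y)]=-E[VY],$$

with equality for $(Y,y)=(X,x)$. The subgradient inequality for $H$ and formula (4) now give

$$\rho(Y)-\rho(X)\ge-E[(1+V)(Y-X)]=(\beta c-1)E[Y-X]+\beta E[(\varphi-\hat\varphi)(Y-X)],$$

where we used $\tilde E[Y-X]=0$. The first term is nonnegative by (7). The second is nonnegative because $Y\ge X$ on $A$, $Y\le X$ on $D$, and $\varphi=\hat\varphi$ on $B$.

*Part 2, necessity.* By uniqueness, $X=X(m,p,q)$ for a solution of (6). The middle piece of its profile is $\ell_{p,q}$, so $p$ and $q$ are the numbers in the statement. Since $X\ne\bar X$, we have $z<\bar z$.

Applying (17) to $(1-\epsilon)\bar X+\epsilon x_d$ for small $\epsilon>0$ verifies Slater's condition. Hence there are $\alpha,\beta\ge0$, with $\alpha(m-z)=0$, such that $(m,p,q)$ minimizes $H-(1+\alpha)m+\beta C$ on $[x_d,x_u]\times[0,\infty)^2$.

Use the coordinates $(x,p,q)$, with $m=x-p+q$, and put $\Psi(t)=1-\Phi(1-t)$. Near the minimizer,

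$$C=x-(x-x_d)\,\Phi\Big(\frac p{x-x_d}\Big)+(x_u-x)\,\Psi\Big(\frac q{x_u-x}\Big).$$

The subgradients of this convex function at the minimizer are the vectors $(c,-a,b)$. Here $a$ is a supergradient of $\Phi$ at $P(A)$, $b$ is a subgradient of $\Psi$ at $P(D)$, and

$$c=1-\Phi(P(A))+aP(A)-\Psi(P(D))+bP(D)=aP(A)+\tilde P(B)+bP(D).$$

As $k$ is strictly decreasing, such numbers satisfy $a>b$ and describe the sets as in (3).

The function $C$ is finite near the minimizer, so the sum rule for subdifferentials [16, Theorem 23.8] applies. For some such $a,b$ it gives

$$\beta c=1+\alpha,\qquad(\beta a-1-\alpha,\ 1+\alpha-\beta b)\in\partial H(p,q).$$

In particular $\beta>0$, and (7) holds. ⋄

PROOF OF PROPOSITION 2.7. The first assertion follows from the classical extreme point argument for moment problems; see [21]. The map $\rho_\mu$ is affine on $\mathcal G$. Its minimizers therefore form a nonempty compact face of $\{G\in\mathcal G:\int G\ge z,\ \int kG=x_r\}$. Take an extreme point of this face, with measure $\sigma$ in (11).

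Suppose the support of $\sigma$ has four or more points. Partition $[0,1]$ into four sets of positive $\sigma$-measure. There is a nonzero function $u$, constant on each set, with

$$\int u\,d\sigma=\int tu\,d\sigma=\int\Phi u\,d\sigma=0.$$

By (12), both measures $(1\pm\epsilon u)\sigma$ are feasible for small $\epsilon$. This contradicts extremality. So $\sigma$ is carried by at most three points, and $G\in\mathcal G_2$.

If $\operatorname{supp}\mu\cap[0,1)$ has at most $j$ points, then the rank is at most $j$. This follows from (2) and the identity $-\operatorname{ess\,inf}X=\min\{-x:p_X(x)=0\}$.

Conversely, suppose this set contains $\lambda_1<\dots<\lambda_{j+1}$. Choose $y_1<\dots<y_{j+1}$ in $(x_d,x_u)$, and choose $X$ with $G_X\in\mathcal G$ equal to $y_i$ near $\lambda_i$. Let $Y\succeq X$ have finitely many values and the same risk.

The function $\lambda\mapsto CVaR_\lambda(Y)-CVaR_\lambda(X)$ is continuous and nonnegative on $[0,1]$, and its $\mu$-integral is zero. So it vanishes at each $\lambda_i$. If $\lambda_i=0$, then $\operatorname{ess\,inf}Y=y_i$. If $\lambda_i>0$, the concave function $f_Y\ge f_X$ touches $f_X$ at a point where $f_X$ is differentiable, so it has the same slope there. In both cases $Y$ takes the value $y_i$.

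Thus condition 2 of Theorem 2.4 fails. The last assertion now follows from Theorem 2.5. ⋄

PROOF OF THEOREM 2.8. A solution $X$ also solves (1) for every finite upper bound greater than $\operatorname{ess\,sup}X$. Theorem 2.4 then gives part 1.

For part 2, write $C_u$ for the cost function with upper bound $u$. For a fixed triple, $C_u\downarrow C_\infty$ as $u\uparrow\infty$. Let $v$ be the infimum in (6) for $x_u=\infty$. By (17), every feasible payoff has risk at least $v$.

Since $z<\bar z$, some feasible payoff has mean greater than $z$. Mixing it slightly with $x_d$ and using (17) gives a triple with finite objective, $m\ge z$ and $C_\infty<x_r$. Any proper convex combination of this triple with another feasible triple satisfies $C_u<x_r$ for large $u$. By Theorem 2.6 and the convexity of the objective, the infimum in (1) is at most $v$.

Suppose $X$ attains the infimum, and take $u>\operatorname{ess\,sup}X$. By uniqueness, $X=X(m,p,q)$ for a solution of (6) with bound $u$. This triple is feasible for $x_u=\infty$ and has objective $v$. Since $m>x_d$, a value $q>0$ would make $(u-m)(1-t)$ the active piece of the profile near $t=1$. Then $P(X=u)>0$, which is false. So $q=0$.

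Conversely, let $(m,p,0)$ solve (6) for $x_u=\infty$. For $u>m+p$ we have $C_u(m,p,0)=C_\infty(m,p,0)$. For large $u$, Theorem 2.6 therefore supplies a bounded feasible payoff with risk $v$. ⋄

PROOF OF THE CLAIMS IN EXAMPLE 2.9. By Lemma 2.3, it suffices to consider payoffs $G(U)$.

*Part 1.* The line $a_it+e_i$ is tangent to the strictly concave function $\Phi$ at $t_i=P(\varphi>a_i)$. Consecutive tangents cross at $\lambda_1$ and $\lambda_2$. Let $\hat\Phi$ be the minimum of the three lines. By (11),

$$\begin{aligned}(e_3-e_1)\rho(G)&=-\int_0^1(\hat\Phi'-a_3)G\\&=-\int_0^1kG+a_3\int_0^1G+(x_u-x_d)\int(\hat\Phi-\Phi)\,d\sigma+\text{const}.\end{aligned}$$

On the feasible set, the first term is $-x_r$, the second is at least $a_3z$, and the third is nonnegative. Both lower bounds are attained exactly when $\int G=z$ and $\sigma$ is carried by $\{t_1,t_2,t_3\}$. The payoff $X$ has these properties. The points $(t_i,\Phi(t_i))$ are not collinear, so (12) determines $\sigma$ uniquely.

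*Part 2.* This risk measure is $\rho_\mu$ with $\mu(d\lambda)=-\lambda\,dk_{\vartheta'}(\lambda)$, which has full support. Its rank is infinite by Proposition 2.7 and Theorem 2.4.

If $\vartheta'=\vartheta$ or $z=\bar z$, then $\bar X$ is optimal. Otherwise Slater's condition holds for the relaxed problem. So there are $\alpha,\beta\ge0$ such that an optimal $\sigma$ is carried by the maximizers of

$$t\mapsto\int_t^1(k_{\vartheta'}-\beta k_\vartheta+\alpha)\,ds.$$

The function $k_{\vartheta'}$ is a positive multiple of $k_\vartheta^{\vartheta'/\vartheta}$. Hence the integrand is a strictly convex or strictly concave function of $k_\vartheta$, and has at most two zeros in $(0,1)$. Three maximizers would produce three zeros: one at the middle maximizer and, by Rolle's theorem, one on each side of it. So $\sigma$ is carried by at most two points. ⋄

## 4 Future Work

For $j\ge2$, Proposition 2.7 shows that always having one optimal $(j+2)$-Line Configuration is weaker than having rank at most $j$. We have not found a formula describing the risk measures with this weaker property. Example 2.9 raises a second question: which risk measures have Three-Line solutions within one prescribed family of markets? Finally, our proofs use convexity, so they do not classify nonconvex criteria such as Value-at-Risk.
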